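\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\tos}{\rightrightarrows}

\newenvironment{proof}
         {\begin{trivlist}\item[
         {\bf Proof.}]}{{\hfill $\square$} \end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{\LARGE\bf Generic variational principles for hierarchical problems with constraints and weakly infinite-dimensional compacta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider leader-follower problems whose agents form a finite rooted tree. Each agent chooses from a compact metric space under a continuous compact-valued constraint, and maximizes a continuous function of its own action and of those of its ancestors and descendants. We ask whether the problem is well-posed, with a unique subgame perfect outcome, for most (in the Baire category sense) continuous perturbations of the objectives. This is always so when the tree does not branch below the root. For any other tree, it is so for all objectives, all constraints and all finite-dimensional action spaces of the followers if and only if the action space of the leader is weakly infinite-dimensional in the sense of Alexandroff. In particular, the principle holds for every tree in finite dimensions. When the leader chooses from the Hilbert cube it can fail with four agents: there is an open set of problems, each with an infinite-dimensional set of solutions.
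\end{abstract}

\section{Introduction and preliminary results}

Let $T$ be a finite tree with root $0$, and let each vertex $v$ of $T$ (an {\it agent}) have a nonempty compact metric space $X_v$ of actions. The root, or {\it leader}, chooses first, from $H_0:=X:=X_0$. Every other agent $v$ chooses after seeing the actions of its ancestors. Formally, if $v'$ is the parent of $v$, we put $P_v:=H_{v'}$, we are given a constraint mapping $K_v:P_v\tos X_v$, and $H_v:=\Gr(K_v)$ is its graph. Throughout, a {\it constraint mapping} is upper and lower semicontinuous (usc and lsc) and has nonempty compact values. We call these data a {\it hierarchy of shape $T$}.

Let $Z_v$ be the compact set of feasible collections of actions of $v$, its ancestors and its descendants. Agent $v$ maximizes a continuous function $f_v$ on $Z_v$. A {\it strategy} of $v$ is a selection $s_v$ of $K_v$; for the leader, $P_0$ is a point and $K_0\equiv X$. Given a profile $s$ of strategies, the descendants of $v$ extend each $x\in H_v$ to a point $z_v^s(x)\in Z_v$. For $\eps\ge0$ consider the conditions
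$$
(P)\qquad f_v(z_v^s(h,s_v(h)))\ge f_v(z_v^s(h,a))-\eps\quad
\forall\, v\in T,\ h\in P_v,\ a\in K_v(h).
$$
The point of $Z_0$ produced by a profile satisfying them is an {\it $\eps$-solution} of the problem (P) for $f=(f_v)$. A {\it solution} is a $0$-solution, that is, the outcome of a pure subgame perfect equilibrium. The problem is {\it well-posed} if it has a unique solution and every sequence of $\eps_n$-solutions with $\eps_n\to0$ converges to it.

For two agents with $f_1=-f_0$ this is the constrained supinf problem, with the notion of well-posedness of Kenderov and Lucchetti \cite{KL}. Two agents with unrelated objectives give the Stackelberg problem, and chains give multilevel problems. The tree branches when an agent has several independent followers, as a retailer has customers. The objectives are not allowed to depend on other branches, since two followers could then play a coordination game with two strict equilibria, which no small perturbation removes.

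\smallskip

Write $C(Z)$ for the space of continuous functions on a compact space $Z$, with the sup-norm. Products carry the maximum metric or norm. Put
$$
{\cal F}:=\prod_{v\in T}C(Z_v),\qquad G:=\prod_{v\in T}C(H_v)\subset{\cal F}.
$$
We say that {\it the generic variational principle holds} for a hierarchy if, for every $f\in{\cal F}$, the problem for $f+g$ is well-posed for all $g$ in a dense $G_\delta$-subset of $G$.

The purpose of this article is to find out when the principle holds. Say that $T$ {\it branches below the root} if some vertex other than $0$ has at least two children. If it does not, the principle always holds; this is the easy case. If it does, we prove that the principle holds for all hierarchies of shape $T$ with leader's space $X$ and finite-dimensional $X_v$, $v\ne0$, exactly when $X$ is weakly infinite-dimensional (Theorem \ref{main}). The obstruction comes from the constraints: if they are constant or convex-valued, no assumption on dimension is needed.

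The closest earlier results concern two agents. Generic variational principles for constrained supinf problems were obtained in \cite{KL} and, recently, by Gaumont, Kamburova and Revalski \cite{GKR}, whose paper is our starting point. They allow noncompact and nonmetrizable spaces, which we do not treat. As in one-level optimization \cite{CKR}, the relevant topological condition there is the existence of a dense completely metrizable subspace, and dimension plays no role. For non-zero-sum problems with two agents, generic uniqueness was proved for the leader's payoff in bimatrix games by von Stengel and Zamir \cite{SZ}, and for the equilibrium of smooth problems with a one-dimensional leader by Bressan and Jiang \cite{BJ}.

The proof in \cite{GKR} rests on quasi-continuity of the solution mapping: a small perturbation can bring all solutions close to any prescribed one. This is false for branching hierarchies, even in finite dimensions (Remark \ref{notqc}). We show instead, under the assumptions above, that a {\it generic} continuous family of problems has this property at all values of the parameter simultaneously. Dimension enters because the construction needs disjoint closed sets which meet the fibres of an open map.

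\smallskip

For inductive purposes we also use hierarchies {\it over} a compact metric space $P$. There $P_0:=P$, the root has a constraint mapping $K_0:P\tos X_0$, $H_0:=\Gr(K_0)$, and the parameter is a coordinate of every $H_v$ and $Z_v$. The subtree at $v$ is then a hierarchy over $P_v$. The projection $\pi_v:H_v\to P_v$ is open because $K_v$ is lsc. Define, from the leaves upwards,
\begin{align*}
R_v^\eps(x,f)&:=\{z\in Z_v: z \mbox{ extends } x,\ z|_{Z_w}\in S_w^\eps(x,f)\mbox{ for all children } w\mbox{ of }v\},\\
S_v^\eps(h,f)&:=\Big\{z\in\bigcup_{\pi_vx=h}R_v^\eps(x,f):\ f_v(z)\ge\sup_{\pi_vx=h}\min f_v(R_v^\eps(x,f))-\eps\Big\}.
\end{align*}
The next lemma is the classical backward induction for continuous games, see Harris \cite{Ha} and Hellwig and Leininger \cite{HL}.

\begin{lemma}\label{usco}
The mappings $R_v^\eps$ and $S_v^\eps$ have nonempty compact values and are usc jointly in all arguments, including $\eps$. The set $S_v^\eps(h,f)$ consists of the $\eps$-solutions of the subproblem at $v$ following $h$. In particular, a problem with a unique solution is well-posed.
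\end{lemma}

\begin{proof}
Suppose this is true for the children of $v$. Then $R_v^\eps$ has nonempty values and closed graph, so the minimum in the definition of $S_v^\eps$ is lsc in $(x,f,\eps)$. Since $K_v$ is lsc, the supremum is lsc in $(h,f,\eps)$. Hence $S_v^\eps$ has closed graph and, by compactness, is usc. It contains every maximizer of $f_v$ on the compact union in its definition.

An $\eps$-solution clearly lies in $S_v^\eps(h,f)$. Conversely, a point $z$ of this set is obtained as follows. Agent $v$ plays its action in $z$, the descendants then produce $z$, and after any other $x$ they produce a minimizer of $f_v$ on $R_v^\eps(x,f)$.
\end{proof}

Put $I:=[0,1]$ and $Q:=I^{\N}$. A compact metric space $X$ is {\it weakly infinite-dimensional} if for every sequence of pairs $(A_n,A_n')$ of disjoint closed sets there are open sets $U_n\supset A_n$ and $V_n\supset A_n'$ with $U_n\cap V_n=\emptyset$ and $\bigcup_n(U_n\cup V_n)=X$. Otherwise it is {\it strongly infinite-dimensional}. Finite-dimensional compacta are weakly infinite-dimensional, while $Q$ is not. Weak infinite-dimensionality of compacta passes to closed subsets and to products with finite-dimensional compacta (see \cite[Chapter 6]{En} and \cite{HY}). The following reformulation is also known.

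\begin{lemma}\label{universal}
A compact metric space $X$ is strongly infinite-dimensional if and only if there is a continuous $e:X\to Q$ such that every continuous $\psi:X\to Q$ agrees with $e$ at some point.
\end{lemma}

\begin{proof}
If the pairs $(A_n,A_n')$ violate the definition, take continuous $e_n:X\to I$ equal to $0$ on $A_n$ and to $1$ on $A_n'$. For $\psi$ with values in $(0,1)^{\N}$ the sets $\{e_n<\psi_n\}$, $\{e_n>\psi_n\}$ do not cover $X$, so $\psi$ agrees with $e$ somewhere. The general case follows by approximation and compactness.

Conversely, let $X$ be weakly infinite-dimensional and let $e$ be given. Take $U_n,V_n$ for the pairs $(e_n^{-1}(0),e_n^{-1}(1))$. Add to $e_n$ a continuous function which is positive on $U_n$ and negative on $V_n$, and truncate the sum to $I$. The resulting $\psi$ nowhere agrees with $e$.
\end{proof}

Section 2 contains the topological property of constraints that we need. Section 3 studies the solution mappings. The variational principles, the counterexample and the characterization are in Section 4.

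\section{Properties of constraint mappings}

Let $K:P\tos Y$ be a constraint mapping between compact metric spaces. Let $H:=\Gr(K)$, let $\pi:H\to P$ be the projection and put $F_h:=\pi^{-1}(h)$. Open balls are denoted by $B(x,r)$. For $\delta>0$ let $D_\delta$ be the union of all connected components of fibres $F_h$ which have diameter at least $\delta$. This set is closed, because a Hausdorff limit of continua is a continuum. We will use the following condition.

\begin{itemize}
\item[{\rm (D)}] For all $\delta,\sigma>0$ and $n\in\N$ there are pairwise disjoint closed sets $C_1,\dots,C_n\subset H$, each of which meets $F_{\pi x}\cap B(x,\sigma)$ for every $x\in D_\delta$.
\end{itemize}

This is a variant of the {\it Bula property}, which asks for two disjoint closed sets meeting every fibre. For open maps of compacta with perfect fibres, the latter holds over finite-dimensional bases (Bula \cite{Bu}) and over $C$-spaces (Levin and Rogers \cite{LR}; see Gutev and Valov \cite{GV} for more general results). It fails in general (Dranishnikov \cite{Dr}). Since (D) concerns only large continua in the fibres, weak infinite-dimensionality will suffice.

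Call $E\subset H$ {\it full over} a closed set $L\subset P$ if $\pi(E)\supset L$. As $\pi$ is open and $L$ is compact, an open set which is full over $L$ contains a closed set which is full over $L$.

\begin{lemma}\label{disjoint}
Let $P$ be weakly infinite-dimensional, let $L_1,\dots,L_l\subset P$ be closed and let $O_1,\dots,O_l\subset H$ be open. Suppose that each $O_i$ contains an infinite sequence of pairwise disjoint open sets which are full over $L_i$. Then there are pairwise disjoint closed sets $C_i\subset O_i$ with $C_i$ full over $L_i$.
\end{lemma}

\begin{proof}
We use induction on $l$. Suppose $C_1,\dots,C_{l-1}$ have been found, and take pairwise disjoint open sets $N_i$ with $C_i\subset N_i\subset O_i$. A {\it block} is a pair $E\subset\tilde E\subset O_l$, where $E$ is closed and full over $L_l$ and $\tilde E$ is open. The block {\it spares} $i$ if
$$
\pi(E\cap C_i)\subset\pi\big((N_i\cap\tilde E)\setminus E\big).
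$$
We claim that for each $k\le l-1$ there is an infinite sequence of blocks, with pairwise disjoint sets $\tilde E$, which all spare $1,\dots,k$. For $k=0$ this follows from the hypothesis. Given the sequence for $k-1$, split it into infinitely many infinite subsequences. It is enough to build one block sparing $1,\dots,k$ inside the union of each subsequence $(E_n,\tilde E_n)_{n\ge0}$.

For $n\ge1$ the closed sets $A_n:=\pi(E_n\cap C_k)$ and $A_n':=P\setminus\pi(\tilde E_n\cap N_k)$ are disjoint. Take $U_n,V_n$ as in the definition of weak infinite-dimensionality, and $n_0$ such that those with $n\le n_0$ cover $P$. Choose a closed cover $M_0,\dots,M_{n_0}$ of $P$ with $M_0\subset U_1\cup\dots\cup U_{n_0}$ and $M_n\subset V_n$ for $n\ge1$. Put
$$
E:=\bigcup_{n=0}^{n_0}\big(E_n\cap\pi^{-1}(M_n)\big),\qquad \tilde E:=\bigcup_{n=0}^{n_0}\tilde E_n.
$$
This is a block. It spares every $i<k$, since $\tilde E_n\setminus E_n\subset\tilde E\setminus E$. Let $h\in\pi(E\cap C_k)$. As $M_n\cap A_n=\emptyset$ for $n\ge1$, we have $h\in M_0$, so $h\in U_n$ for some $1\le n\le n_0$. Then $h\notin A_n'$ and $h\notin M_n$. Thus $F_h$ contains a point of $\tilde E_n\cap N_k$, and this point is not in $E$. The claim is proved.

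Now take a block sparing $1,\dots,l-1$ and put $C_l:=E$. For $i<l$ the open set $N_i\setminus E$ is full over $L_i$, and we replace $C_i$ by a closed subset of it which is full over $L_i$.
\end{proof}

\begin{prop}\label{condD}
Condition {\rm (D)} holds in each of the following cases:
\begin{enumerate}
\item[{\rm (a)}] $P$ is weakly infinite-dimensional;
\item[{\rm (b)}] $K$ is constant;
\item[{\rm (c)}] $Y$ is a subset of a Banach space and $K$ has convex values.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume $\sigma<\delta$.

(a) Cover $D_\delta$ by finitely many closed balls $\bar B(a,\sigma/4)$. Put $L_a:=\pi(D_\delta\cap\bar B(a,\sigma/4))$ and $O_a:=B(a,\sigma/2)$. Every fibre over $L_a$ contains a continuum which meets $\bar B(a,\sigma/4)$ and leaves $O_a$. The distance to $a$ takes all values of $(\sigma/4,\sigma/2)$ on it. So $O_a$ contains infinitely many disjoint open annuli which are full over $L_a$. Apply Lemma \ref{disjoint} to the pairs $(L_a,O_a)$, each listed $n$ times. This gives sets $C_{a,j}$, and we put $C_j:=\bigcup_aC_{a,j}$.

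(b) Here $D_\delta=P\times D$, where $D$ is compact and has no isolated points. Take $C_j:=P\times\Lambda_j$ with pairwise disjoint finite $\sigma/2$-nets $\Lambda_j$ of $D$.

(c) By Michael's theorem \cite{Mi}, a continuous section of $\pi$ passes through every point of $H$. By compactness there are continuous sections $s_1,\dots,s_k$ such that $\xi(x):=\min_id(x,s_i(\pi x))<\sigma/2$ on $H$. For $x\in D_\delta$, the set $F_{\pi x}\cap B(x,\sigma)$ contains a segment of length $\sigma/2$ starting at some $s_i(\pi x)$. This segment is not covered by $k$ balls of radius $c:=\sigma/(5k)$, so $\xi$ takes all values of $[0,c]$ on it. Put $C_j:=\xi^{-1}(jc/n)$.
\end{proof}

A hierarchy is called {\it admissible} if each $K_v$ satisfies one of (a), (b), (c). The case may depend on $v$.

\section{Properties of solution mappings for hierarchical problems}

Fix a hierarchy over $P$ and $f\in{\cal F}$. We use the notation of Section 2 for $K=K_0$, put $Z:=Z_0$, and let $q:Z\to H$ be the projection. Write $G=C(H)\times G'$, where $G':=\prod_{v\ne0}C(H_v)$. For $b\in C(H)$ and $g\in G'$, the {\it response mapping} and the {\it solution mapping} are
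$$
R(x,g):=R_0^0(x,f+(0,g)),\qquad S(h,b,g):=S_0^0(h,f+(b,g)).
$$
For $F\subset H$ put $R(F,g):=\bigcup_{x\in F}R(x,g)$. Let $u_b:=f_0+b\circ q$, and let $m_b(x,g)$ and $M_b(x,g)$ be the minimum and the maximum of $u_b$ on $R(x,g)$. The first is lsc and the second is usc in $(b,x,g)$. We have
\begin{equation}\label{S}
S(h,b,g)=\{z\in R(F_h,g):\ u_b(z)\ge m_b(x,g)\mbox{ for all }x\in F_h\}.
\end{equation}
A {\it bump at $x$ in $N$} is a continuous $\beta:H\to I$ with $\beta(x)=1$ whose closed support lies in the open set $N$.

\begin{rem}\label{glue}{\rm
For $x\in H$ let $\|g\|_x$ be the maximum of $|g_v(y)|$ over all $v\ne0$ and all $y\in H_v$ extending $x$. This seminorm is usc in $x$, and $R(x,g)=R(x,\tilde g)$ if $\|g-\tilde g\|_x=0$. There are two consequences.

(i) If $V\supset R(x^*,\tilde g)$ is open, there are an open $N\ni x^*$ and $\tau>0$ such that $R(x,g)\subset V$ whenever $x\in N$ and $\|g-\tilde g\|_x<\tau$. To see this, truncate $g-\tilde g$ at $\pm\tau$ and use Lemma \ref{usco}.

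(ii) A continuous $\Gamma:H\to G'$ can be {\it glued} into one element $[\Gamma]\in G'$, by putting $[\Gamma]_v(y):=\Gamma(x)_v(y)$ for $y$ extending $x$. Then $R(x,[\Gamma])=R(x,\Gamma(x))$ for all $x$. If $\Gamma$ takes values in an open ball, $[\Gamma]$ lies in that ball.
}\end{rem}

\begin{lemma}\label{bump}
Let $x\in F_h$, let $V\supset R(x,g)$ be open, and let $b\in C(H)$ and $\kappa>0$. There is $b'$ with $\|b'-b\|\le\kappa$ such that every $z\in S(h,b',g)$ satisfies
$$
z\in R(qz,g)\subset V\qquad\mbox{or}\qquad u_b(z)\ge m_b(x,g)+\kappa.
$$
\end{lemma}

\begin{proof}
Take $b':=b+\kappa\beta$, where $\beta$ is a bump at $x$ in $\{x':R(x',g)\subset V\}$. If the first alternative fails, then $u_b(z)=u_{b'}(z)\ge m_{b'}(x,g)=m_b(x,g)+\kappa$.
\end{proof}

Let $\Phi$ be either $S:P\times G\tos Z$ or $R:H\times G'\tos Z$, and denote its arguments by $(h,g)$. A perturbation $g$ is {\it regular} for $\Phi$ if for all $h$, all $z\in\Phi(h,g)$ and all $\eps>0$ there is $g'\in B(g,\eps)$ with $\Phi(h,g')\subset B(z,\eps)$. For $k=1,2$ let $O^k_\eps(h)$ be the set of those $g$ for which $\Phi(h,g)$ is covered by $k$ sets of diameter less than $\eps$. It is open by Lemma \ref{usco}. We will prove the next two properties by a joint induction.

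\begin{itemize}
\item[{\rm (P1)}] The regular perturbations form a residual set.
\item[{\rm (P2)}] For every $h$, every $\eps>0$ and every open ball $W$, any two points of $O^1_\eps(h)\cap W$ can be joined by a path in $O^2_\eps(h)\cap W$.
\end{itemize}

Note that (P1) makes each $O^1_\eps(h)$ dense. Property (P2) says, roughly, that one can pass from one unique solution to another without meeting a triple tie.

Call $g\in G'$ {\it minimal at} $h\in P$ if every open set which meets $R(F_h,g)$ contains $R(x,g)$ for some $x\in F_h$.

\begin{lemma}\label{minimal}
Suppose that $R$ has {\rm (P1)}, and let $h\in P$, $\eps>0$. Then the perturbations minimal at $h$ are dense in $G'$. For each such $g$:
\begin{enumerate}
\item[{\rm (a)}] for every $b$, $S(h,b,g)$ is the set of maximizers of $u_b$ on $R(F_h,g)$;
\item[{\rm (b)}] for a dense set of $b\in C(H)$, the set $R(q(S(h,b,g)),g)$, which contains $S(h,b,g)$, has diameter less than $\eps$.
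\end{enumerate}
\end{lemma}

\begin{proof}
For $V$ in a countable base of $Z$, the set ${\cal A}_V$ of those $g$ with $R(x,g)\subset V$ for some $x\in F_h$ is open. Its boundary is nowhere dense. So the regular $g$ which lie on none of these boundaries are dense. If $g$ is one of them and $V$ meets $R(F_h,g)$, then $g\in\overline{{\cal A}_V}$ by regularity, and hence $g\in{\cal A}_V$. Thus $g$ is minimal.

Let $g$ be minimal. Given $b$ and $\kappa>0$, put $a:=\max u_b(R(F_h,g))$. Take an open neighbourhood $V$ of a maximizer, of diameter less than $\eps$, on which $u_b>a-\kappa$. There is $x\in F_h$ with $R(x,g)\subset V$, so $m_b(x,g)>a-\kappa$. Now (a) follows from (\ref{S}), and (b) from Lemma \ref{bump}.
\end{proof}

For $x\in H$, a path $\gamma\in C(I,G')$ is {\it $x$-simple} if, for every $t$, $\gamma(t)$ is regular for $R$ and $R(x,\gamma(t))$ has at most two points. The induction hypothesis will be used in the following form.

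\begin{itemize}
\item[{\rm (H)}] $R$ has (P1), and for each $x\in H$ the $x$-simple paths are dense in $C(I,G')$.
\end{itemize}

\begin{prop}\label{stepP2}
If {\rm (H)} holds, then $S$ has {\rm (P2)}.
\end{prop}

\begin{proof}
Fix $h$, $\eps$ and an open ball $W=W^0\times W'$, where $W^0=B(b_0,r)$. Write $F:=F_h$, $u:=u_{b_0}$, $m:=m_{b_0}$, and $O^k:=O^k_\eps(h)$ for the mapping $S$. We show that the open set $O^2\cap W$ is connected. Let ${\cal G}\subset W'$ be its projection, which is open.

\smallskip

{\it Step 1: it suffices to show that ${\cal G}$ is connected.} Let $g\in W'$ be minimal at $h$, and let $(b_1,g),(b_2,g)\in O^1\cap W$. Join $b_1$ to $\max(b_1,b_2)$ by the functions $\max(b_1,b_2-t)$, with $t$ decreasing from $\|b_1-b_2\|$ to $0$. Continue to $b_2$ symmetrically. This path stays in $W^0$. For each $b$ on it, a maximizer of $u_b$ on $R(F,g)$ maximizes $u_{b_1}$ or $u_{b_2}$. By Lemma \ref{minimal}(a), $(b,g)\in O^2$. Together with Lemma \ref{minimal}(b), this shows that $\{b\in W^0:(b,g)\in O^2\}$ is connected.

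The components of $O^2\cap W$ have open projections. If two projections meet, they share a minimal $g$, so the components coincide. Hence these projections partition ${\cal G}$, which proves Step 1.

\smallskip

{\it Step 2: if ${\cal C}$ is a component of ${\cal G}$ and $x^*\in F$, then
$$
{\cal C}^*:=\{\tilde g\in W':\ \|g-\tilde g\|_{x^*}=0\mbox{ for some }g\in{\cal C}\}
$$
is open and dense in $W'$.} Openness follows by translating $g$ and $\tilde g$ together. We will show that
\begin{equation}\label{closed}
\tilde g\in W'\cap\overline{{\cal C}^*}\ \mbox{ and }\ |R(x^*,\tilde g)|\le2\quad\Longrightarrow\quad\tilde g\in{\cal C}^*.
\end{equation}
Then an $x^*$-simple path in $W'$ which starts in ${\cal C}$ stays in ${\cal C}^*$, and density follows from (H).

Let $\tilde g$ be as in (\ref{closed}). Cover $R(x^*,\tilde g)$ by open sets $V_0,V_1$ of diameter less than $\eps$, on each of which $u$ oscillates by less than $r/4$. Take $N$ and $\tau$ from Remark \ref{glue}(i) for $V_0\cup V_1$. Choose $g\in{\cal C}$, minimal at $h$, with $\|g-\tilde g\|_{x^*}<\tau$. Shrink $N$ so that $\|g-\tilde g\|_x<\tau$ for $x\in N$. With a bump $\beta$ at $x^*$ in $N$, put
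$$
g_t:=[\,x\mapsto g+t\beta(x)(\tilde g-g)\,]\in W',\qquad t\in I.
$$
Then $R(x,g_t)\subset V_0\cup V_1$ for $x\in N$, and $R(x,g_t)=R(x,g)$ when $\beta(x)=0$. Since $g_0=g$ and $\|g_1-\tilde g\|_{x^*}=0$, it remains to check that $g_t\in{\cal G}$ for all $t$.

Let $a:=\max u(R(F\setminus N,g))$, with $a:=-\infty$ if $F\subset N$. If $u>a$ on $V_0\cup V_1$, then $m(x^*,g_t)>a$, so $S(h,b_0,g_t)\subset V_0\cup V_1$ by (\ref{S}).

Otherwise $a$ is finite and, say, $u<a+r/4$ on $V_0$. Take an open neighbourhood $V'$ of a point of $R(F\setminus N,g)$ where $u=a$, such that $V'$ has diameter less than $\eps$, and $u>a-r/4$ and $\beta\circ q=0$ on $V'$. By minimality there is $x'\in F$ with $R(x',g_t)=R(x',g)\subset V'$. Lemma \ref{bump} with $\kappa=r/2$ gives $b'\in W^0$ such that $u>a+r/4$ on $S(h,b',g_t)\setminus V'$. Hence $S(h,b',g_t)\subset V'\cup V_1$. In both cases $g_t\in{\cal G}$.

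\smallskip

{\it Step 3: ${\cal G}$ is connected.} Let $\mu$ be the supremum of $m(x,g)$ over all $x\in F$ and $g\in W'$ for which $R(x,g)$ has diameter less than $\eps$. For every regular $g\in W'$ we have $u\le\mu$ on $R(F,g)$. Choose $x^*\in F$ for which the open set
$$
{\cal V}:=\{g\in W':\ {\rm diam}\,R(x^*,g)<\eps,\ m(x^*,g)>\mu-r/2\}
$$
is nonempty. By Lemma \ref{bump} with $\kappa=r/2$, every regular point of ${\cal V}$ belongs to ${\cal G}$.

Let ${\cal C}_0,{\cal C}_1$ be components of ${\cal G}$. By Step 2 there are $g^*\in{\cal V}$ and $g^i\in{\cal C}_i$ with $\|g^i-g^*\|_{x^*}=0$, $i=0,1$. The segment from $g^0$ to $g^1$ lies in ${\cal V}$. An $x^*$-simple path close to this segment lies in ${\cal V}$, hence in ${\cal G}$, and joins ${\cal C}_0$ to ${\cal C}_1$. So ${\cal C}_0={\cal C}_1$.
\end{proof}

To single out a solution $z$, one has to arrange that no action of the root has a response much better than $z$. This can be done near each action separately. The difficulty is that the local perturbations need not fit together along a connected fibre, and this is where (D) is used.

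\begin{prop}\label{stepP1}
If {\rm (H)} holds and $K_0$ satisfies {\rm (D)}, then $S$ has {\rm (P1)}.
\end{prop}

\begin{proof}
For $\delta>0$ let ${\cal U}_\delta$ be the set of $(b,g)\in G$ such that for all $h\in P$ and $z\in S(h,b,g)$ there is $g'\in B(g,\delta)$ with
\begin{equation}\label{U}
R(qz,g')\subset B(z,\delta),\qquad M_b(x,g')<u_b(z)+\delta\quad\forall\, x\in D_\delta\cap F_h.
\end{equation}
Here $h=\pi qz$. By Lemma \ref{usco} and compactness of $D_\delta$, a $g'$ which serves for $(b,g,z)$ serves for all nearby triples. Since $S$ is usc and $P$ is compact, ${\cal U}_\delta$ is open.

In Steps 1 and 2 we show that ${\cal U}_\delta$ is dense. Fix $b$, a perturbation $g$ regular for $R$, and a ball $W':=B(g,\rho)$ with $0<\rho<\delta/2$. We will find $\hat g\in W'$ with $(b,\hat g)\in{\cal U}_\delta$. Put $\eta:=\delta/4$ and omit the index $b$. By regularity, the usc function $M(\cdot,g)$ lies below the lsc function $\sup_{g'\in W'}m(\cdot,g')$. Hahn's insertion theorem gives $\theta\in C(H)$ with
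\begin{equation}\label{theta}
M(x,g)\le\theta(x)\le\sup_{g'\in W'}m(x,g')\qquad\forall\, x\in H.
\end{equation}
Let $A$ be the set of $z\in Z$ for which there is a path $\gamma$ in $W'$, with $\gamma(0)=g$, such that for $x=qz$
\begin{equation}\label{A}
R(x,\gamma(1))\subset B(z,\delta),\qquad M(x,\gamma(t))<\max\{\theta(x),u(z)\}+2\eta\quad\forall\, t\in I.
\end{equation}
The same path serves for all points near $z$, so $A$ is open.

\smallskip

{\it Step 1: for each $x\in H$ there is a path $\gamma$ in $W'$ with $\gamma(0)=g$ and}
\begin{equation}\label{spike}
m(x,\gamma(1))>\theta(x)-\eta,\qquad R(x,\gamma(t))\subset A\quad\forall\, t\in I.
\end{equation}
Let $\Omega$ be the component containing $g$ of the open set $\{g'\in W':M(x,g')<\theta(x)+\eta\}$. Let $L$ be the closure of the union of the sets $R(x,g')$ over all regular $g'\in\Omega$. For $z\in L$, regularity gives $g''\in\Omega$ with $R(x,g'')\subset B(z,\delta)$, and any path from $g$ to $g''$ in $\Omega$ satisfies (\ref{A}). Thus $L\subset A$. In particular, there is an open ball $W_0\subset\Omega$ about $g$ such that $R(x,g')\subset A$ for $g'\in W_0$.

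By (\ref{theta}) and (H), there is an $x$-simple path in $W'$ from a point of $W_0$ to a point where $m(x,\cdot)>\theta(x)-\eta$. Precede it by a segment in $W_0$ starting at $g$. If the resulting path stays in $\Omega$, it satisfies (\ref{spike}).

Otherwise let $g^1$ be its first point outside $\Omega$. Then $M(x,g^1)\ge\theta(x)+\eta$. Since $R$ has closed graph, we can write $R(x,g^1)=\{z_1,z_2\}$ with $z_1\in L$, where possibly $z_1=z_2$. As $u(z_1)\le\theta(x)+\eta$, we have
$$
M(x,\cdot)<\max\{\theta(x),u(z_2)\}+2\eta
$$
on an open ball $W_1\subset W'$ about $g^1$, and so on the connected open set $\Omega\cup W_1$. By regularity of $g^1$, this set contains a point $g''$ with $R(x,g'')\subset B(z_2,\delta)$. Hence $z_2\in A$, and $R(x,g^1)\subset A$. Shrink $W_1$ so that $R(x,g')\subset A$ for all $g'\in W_1$. By regularity again, $W_1$ contains a point where $m(x,\cdot)>\theta(x)$. Stop the path at $g^1$ and continue along a segment to this point. This proves (\ref{spike}).

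\smallskip

{\it Step 2: construction of $\hat g$.} For a fixed path, (\ref{spike}) is an open condition on $x$. So there are an open cover $N_1,\dots,N_n$ of $H$ and paths $\gamma_j$ in $W'$, starting at $g$, such that $\gamma_j$ satisfies (\ref{spike}) at all $x\in N_j$. Choose $\sigma>0$ so that each ball of radius $2\sigma$ lies in some $N_j$, and $|\theta(x)-\theta(x')|<\eta$ whenever $d(x,x')<\sigma$. Take $C_1,\dots,C_n$ from (D). The sets $C_j':=\{x\in C_j:B(x,\sigma)\subset N_j\}$ are closed and pairwise disjoint. Choose continuous $\beta_j:H\to I$, equal to $1$ on $C_j'$, with pairwise disjoint supports contained in the respective $N_j$. Put
$$
\hat g:=\Big[\,x\mapsto g+\sum_j\big(\gamma_j(\beta_j(x))-g\big)\Big]\in W'.
$$
Then $R(H,\hat g)\subset A$.

Let $z\in S(h,b,\hat g)$. For $x\in D_\delta\cap F_h$ choose $j$ with $B(x,2\sigma)\subset N_j$, and then $x'\in C_j\cap F_h\cap B(x,\sigma)$. We have $x'\in C_j'$, so
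\begin{equation}\label{low}
u(z)\ge m(x',\hat g)=m(x',\gamma_j(1))>\theta(x)-2\eta.
\end{equation}
Since $z\in A$, there is a path $\gamma$ as in (\ref{A}). The inequality in (\ref{A}) holds for all $x$ in an open set $N\ni qz$. Put $g':=[\gamma\circ\beta]\in W'$, where $\beta$ is a bump at $qz$ in $N$. Then $R(qz,g')\subset B(z,\delta)$. By (\ref{theta}) and (\ref{A}),
$$
M(x,g')<\max\{\theta(x),u(z)\}+2\eta\qquad\forall\, x\in H.
$$
By (\ref{low}), the right-hand side is less than $u(z)+\delta$ on $D_\delta\cap F_h$. As $\|g'-\hat g\|<2\rho<\delta$, we obtain $(b,\hat g)\in{\cal U}_\delta$.

\smallskip

{\it Step 3: if $(b,g)\in\bigcap_n{\cal U}_{1/n}$ and $g$ is regular for $R$, then $(b,g)$ is regular for $S$.} Such pairs form a residual set, so this will finish the proof. Let $z\in S(h,b,g)$, $x_0:=qz$ and $\eps>0$. Put $V:=\{z'\in B(z,\eps):|u(z')-u(z)|<\eps/3\}$. It suffices to find $g'\in B(g,\eps)$ with
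\begin{equation}\label{goal}
R(x_0,g')\subset V,\qquad M(x,g')<u(z)+\eps/3\quad\forall\, x\in F_h,
\end{equation}
for then Lemma \ref{bump} with $\kappa=2\eps/3$ gives $b'\in B(b,\eps)$ with $S(h,b',g')\subset V$.

For $x\in F_h$ we have $m(x,g)\le u(z)$. By regularity there are $g^x\in B(g,\eps)$ and an open $N_x\ni x$ on which $M(\cdot,g^x)<u(z)+\eps/3$. We may choose $g^{x_0}$ with $R(x_0,g^{x_0})\subset V$. Take $\delta=1/n<\eps/3$ so that $B(z,\delta)\subset V$, $B(x_0,\delta)\subset N_{x_0}$, and every subset of $F_h$ of diameter less than $\delta$ lies in some $N_x$. Let $g^*\in B(g,\delta)$ satisfy (\ref{U}). The open set $N^*:=\{x:M(x,g^*)<u(z)+\eps/3\}$ contains every component of $F_h$ of diameter at least $\delta$.

In a compact metric space every component has a base of clopen neighbourhoods. So $F_h$ splits into finitely many disjoint closed pieces, each contained in $N^*$ or of diameter less than $\delta$. Assign $g^*$ to the pieces contained in $N^*$. To any other piece assign some $g^x$ such that $N_x$ contains it, taking $x=x_0$ if the piece contains $x_0$. By Urysohn's lemma this assignment extends to a continuous $\Gamma:H\to B(g,\eps)$. Then $g':=[\Gamma]$ satisfies (\ref{goal}).
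\end{proof}

\begin{theo}\label{induction}
For every admissible hierarchy over a compact metric space and every $f\in{\cal F}$, the mappings $R$ and $S$ have {\rm (P1)} and {\rm (P2)}.
\end{theo}

\begin{proof}
We use induction on the height of the tree. The set $R(x,g)$ is the product of the solution sets of the subtrees at the children of the root, and $G'$ is the product of their perturbation spaces. (If there are no children, both products are singletons.) These subtrees are admissible hierarchies over $H$. Hence $R$ has (P1). It also has (P2), as we may move one factor at a time.

Let us verify (H). First add a dummy parameter $t\in I$, on which the constraints and objectives do not depend. The new hierarchy over $P\times I$ is admissible and has the same tree, so its response mapping has (P1) by the preceding paragraph. Its space $G'$ is $C(I,G')$, and its response to $((x,t),\gamma)$ is $R(x,\gamma(t))\times\{t\}$. Therefore, for a residual set of paths $\gamma$, every $\gamma(t)$ is regular for $R$.

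Next fix $x\in H$ and $\eps>0$, and consider the sets $O^k_\eps(x)$ for $R$. The paths lying in $O^2_\eps(x)$ form an open set. It is also dense. Indeed, cover a given path by a chain of small balls, choose points of $O^1_\eps(x)$ near its ends and in the intersections of consecutive balls, and join them by (P2). Taking $\eps=1/n$, $n\in\N$, we see that the $x$-simple paths are residual.

Thus (H) holds. By Propositions \ref{condD}, \ref{stepP2} and \ref{stepP1}, $S$ has (P1) and (P2).
\end{proof}

For chains neither genericity nor condition (D) is needed.

\begin{prop}\label{chain}
If $T$ is a chain starting at the root, then every perturbation is regular for $S$.
\end{prop}

\begin{proof}
Changing $f$, we need only consider the zero perturbation. We prove the following assertion. For every $\delta>0$ there is an open $A\subset Z$, containing all sets $S(h,0)$, such that for each open $V\subset A$ which projects onto $P$, some perturbation of norm at most $2\delta$ has all its solutions, for all $h$, in $V$. Regularity follows: given $z\in S(h,0)$, obtain $V$ by removing from $A$ the points over $h$ outside $B(z,\eps)$.

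We use induction on the length. For the empty chain, where $Z=P$ and $S(h)=\{h\}$, take $A=Z$. In general, let $A'$ be the set for the chain below the root, whose solution mapping is $R$. The maps $q$ and $\pi q$ are open. Hence
$$
w(x):=\inf f_0(A'\cap q^{-1}(x))\quad\mbox{and}\quad \bar w(h):=\max_{x\in F_h}w(x)
$$
are usc. Since $w\le m_0(\cdot,0)$, the open set $A:=\{z\in A':f_0(z)>\bar w(\pi qz)-\delta\}$ contains all $S(h,0)$.

Given $V$, take an open $V_0$ which projects onto $P$ and has closure $C\subset V$. Let $a(h)$ be the supremum of $f_0$ over the points of $V_0$ above $h$. Then $a$ is lsc and $a>\bar w-\delta$. Let $c(x):=\max f_0(C\cap q^{-1}(x))$, with $c=-\infty$ off $q(C)$. This function is usc. So the set
$$
V':=\{z\in V:f_0(z)>c(qz)-\delta\}\cup\{z\in A':qz\notin q(C),\ f_0(z)<a(\pi qz)+\delta\}
$$
is open, lies in $A'$ and projects onto $H$. By induction there is $g$ with $\|g\|\le2\delta$ and $R(H,g)\subset V'$. The open set $N:=\{x:R(x,g)\subset V\}$ contains $q(C)$. Take a continuous $b:H\to[0,2\delta]$ equal to $2\delta$ on $q(C)$ and to $0$ off $N$. Then $\sup_{x\in F_h}m_b(x,g)\ge a(h)+\delta$. On the other hand, each $z\in R(F_h,g)\setminus V$ has $u_b(z)=f_0(z)<a(h)+\delta$. Hence $S(h,b,g)\subset V$.
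\end{proof}

\section{Generic variational principles for hierarchical problems}

We return to hierarchies without a parameter, so that $H=X$, and we drop $h$ from the notation. A leader who wants a guaranteed payoff faces the supinf problem
$$
(P_0)\qquad \sup_{x\in X}\ \inf_{z\in R(x,g)}u_b(z).
$$
Its constraint $R(\cdot,g)$ is in general not lsc and changes with the perturbation. A solution of $(P_0)$ is a pair $(x,z)$ at which the supremum and the infimum are attained. Such a pair need not exist.

\begin{theo}\label{positive}
Suppose that the hierarchy is admissible, or that $T$ does not branch below the root. Then:
\begin{enumerate}
\item[{\rm (a)}] for every $f\in{\cal F}$ there is a dense $G_\delta$-set of perturbations in $G$ for which {\rm (P)} is well-posed and its solution $z^*$ gives the unique solution $(qz^*,z^*)$ of $(P_0)$;
\item[{\rm (b)}] the set of $f\in{\cal F}$ for which {\rm (P)} is well-posed is a dense $G_\delta$-subset of ${\cal F}$.
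\end{enumerate}
\end{theo}

\begin{proof}
The mapping $R$ has (P1), by Theorem \ref{induction} in the first case and by Proposition \ref{chain}, applied to each subtree below the root, in the second. By Lemmas \ref{usco} and \ref{minimal}, the set of $(b,g)$ for which $R(q(S(b,g)),g)$ has diameter less than $1/n$ is open and dense. On the intersection of these sets we have $S(b,g)=\{z^*\}=R(qz^*,g)$. So (P) is well-posed. Every maximizer of $u_b$ on $R(X,g)$ solves (P), so $z^*$ is the only one. Since it is also the only response to $qz^*$, the statement on $(P_0)$ follows.

The set in (b) is dense by (a). It is a $G_\delta$, being the set on which a usc compact-valued mapping into a metric space is single-valued.
\end{proof}

We now show that some assumption is necessary. Let $\Sigma:=[-1,1]^2$ and $p_\pm:=\pm(1,1)$. Let ${\cal K}$ be the space of subcontinua of $\Sigma$ containing $p_-$ and $p_+$, with the Hausdorff metric. It is compact, and we regard it topologically as a closed subset of $Q$. If $(\lambda_j)$ is a locally finite partition of unity on a metric space and the $\gamma_j$ are paths in $\Sigma$ from $p_-$ to $p_+$, then
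\begin{equation}\label{average}
\xi\mapsto\bigcup_j\gamma_j\Big(\big[0,\lambda_j(\xi)/\max_i\lambda_i(\xi)\big]\Big)
\end{equation}
is a continuous map into ${\cal K}$. Its value at $\xi$ contains one of the sets $\gamma_j(I)$ with $\lambda_j(\xi)>0$ and lies in their union. The next lemma belongs to the classical theory of hyperspaces (cf.\ Kelley \cite{Ke}); the proof follows Dugundji's method \cite{Du}.

\begin{lemma}\label{retract}
There is a retraction $r:Q\to{\cal K}$.
\end{lemma}

\begin{proof}
For $\xi\in Q\setminus{\cal K}$ let $\Delta(\xi)$ be its distance to ${\cal K}$ in $Q$, and let $C_\xi\in{\cal K}$ be a nearest point. Choose a polygonal path $\gamma_\xi$ from $p_-$ to $p_+$ whose image is within Hausdorff distance $\Delta(\xi)$ of $C_\xi$. Define $r$ off ${\cal K}$ by (\ref{average}), using these paths and a partition of unity subordinate to the balls $B(\xi,\Delta(\xi)/2)$. If $\xi'$ lies in such a ball, then $\Delta(\xi)\le2\Delta(\xi')$ and $d(\xi',C_\xi)\le3\Delta(\xi')$. Hence $r$, extended by the identity, is continuous at the points of ${\cal K}$.
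\end{proof}

In the example below two agents react to the signs of an earlier choice, a device familiar from Harris, Reny and Robson \cite{HRR}. Here it is combined with a coincidence argument which makes the ties survive every small perturbation.

\begin{theo}\label{negative}
Let $T$ branch below the root and let $X$ be a strongly infinite-dimensional compact metric space. Then there are a hierarchy of shape $T$, with leader's space $X$ and all other action spaces contained in $\R^2$, and $f\in{\cal F}$ such that for every $\tilde f\in{\cal F}$ with $\|\tilde f-f\|<1/4$:
\begin{enumerate}
\item[{\rm (a)}] the set of solutions of {\rm (P)} is strongly infinite-dimensional;
\item[{\rm (b)}] the value of the leader's supinf problem is at most $1/4$, while some solution of {\rm (P)} gives the leader more than $3/4$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $v\ne0$ have two children $w_1,w_2$. Give a single action to each agent other than $0,v,w_1,w_2$. Such agents have no effect on the solutions, and we ignore them. Take $e=(e',e''):X\to Q\times Q\cong Q$ from Lemma \ref{universal}, and put $C(x):=r(e'(x))$ and $o:=(2,2)$.

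After the leader has chosen $x$, agent $v$ chooses $y\in C(x)\cup\{o\}$, and then $w_i$ chooses $s_i\in\{-1,1\}$. The objectives are
$$
f_0=\begin{cases}1,&y=o,\\0,&y\ne o,\end{cases}\qquad
f_v=\begin{cases}0,&y=o,\\-s_1s_2,&y\ne o,\end{cases}\qquad
f_{w_i}=s_iy_i.
$$
Let $\|\tilde f-f\|<1/4$ and put $\varphi_i(x,y):=\frac12\big(\tilde f_{w_i}(x,y,1)-\tilde f_{w_i}(x,y,-1)\big)$. The best replies of $w_i$ are the $s_i$ with $s_i\varphi_i(x,y)\ge0$. By Tietze's theorem, extend $\varphi_i$ continuously to $X\times(\Sigma\cup\{o\})$ so that $|\varphi_i(x,y)-y_i|\le1/4$.

For every $x$ the function $\varphi_1(x,\cdot)$ changes sign on the continuum $C(x)$, so it has a zero there. At this point the two followers have best replies with $s_1\ne s_2$, which give $v$ more than $3/4$. The action $o$ gives $v$ less than $1/4$. So the response which is best for $v$ has $y\ne o$, and it solves the subproblem at $v$. Hence the value of the leader's supinf problem is at most $1/4$.

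Now consider the closed set
$$
X^*:=\{x\in X:\ \varphi_1(x,y)\varphi_2(x,y)\ge0\mbox{ for all }y\in C(x)\}.
$$
For $x\in X^*$ and each $y\in C(x)$, the followers have best replies with $s_1=s_2$, which give $v$ less than $-3/4$. Therefore $(x,o,1,1)$ solves the subproblem at $v$. It gives the leader more than $3/4$, so it is a solution of (P). Both assertions will follow once we show that $X^*$ is strongly infinite-dimensional, and in particular nonempty.

Fix $\eta>0$. For $x\in X$, the set $L:=\{y\in\Sigma:\varphi_1\varphi_2(x,y)\le-\eta\}$ is the union of two disjoint closed sets: $L_+$, where $\varphi_1>0>\varphi_2$, and $L_-$, where $\varphi_1<0<\varphi_2$. The set $L_+$ misses the left and top sides of $\Sigma$, and $L_-$ misses the bottom and right sides. Thus $p_-$ and $p_+$ are joined both in $\Sigma\setminus L_+$ and in $\Sigma\setminus L_-$. These two open sets cover the contractible space $\Sigma$, so by the Mayer--Vietoris sequence $p_-$ and $p_+$ are joined by a path in $\Sigma\setminus L$. On this path $\varphi_1\varphi_2(x',\cdot)>-\eta$ for all $x'$ near $x$. Formula (\ref{average}) now gives a continuous $\Gamma_\eta:X\to{\cal K}\subset Q$ with
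$$
\varphi_1\varphi_2(x,y)>-\eta\qquad\forall\, x\in X,\ y\in\Gamma_\eta(x).
$$

Let $\psi:X\to Q$ be continuous. By the choice of $e$ there is $x_\eta$ with $e'(x_\eta)=\Gamma_\eta(x_\eta)$ and $e''(x_\eta)=\psi(x_\eta)$. Then $C(x_\eta)=\Gamma_\eta(x_\eta)$. Any cluster point $x$ of $x_\eta$, as $\eta\to0$, lies in $X^*$ and satisfies $e''(x)=\psi(x)$. Every continuous map from $X^*$ to $Q$ extends to $X$, so it agrees with $e''$ at some point of $X^*$. By Lemma \ref{universal}, $X^*$ is strongly infinite-dimensional.
\end{proof}

The two theorems combine into the main result.

\begin{theo}\label{main}
Let $T$ be a finite rooted tree and $X$ a nonempty compact metric space. Consider all hierarchies of shape $T$ with leader's space $X$ and finite-dimensional action spaces $X_v$, $v\ne0$. The following are equivalent:
\begin{enumerate}
\item[{\rm (a)}] the generic variational principle holds for each of them;
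\item[{\rm (b)}] for each of them, the $f$ for which {\rm (P)} has at most countably many solutions are dense in ${\cal F}$;
\item[{\rm (c)}] $X$ is weakly infinite-dimensional, or $T$ does not branch below the root.
\end{enumerate}
\end{theo}

\begin{proof}
Clearly (a) implies (b). Countable compacta are zero-dimensional, so (b) implies (c) by Theorem \ref{negative}. If $X$ is weakly infinite-dimensional, so is each $P_v$, $v\neq0$, being a closed subset of the product of $X$ with a finite-dimensional compactum. The hierarchy is then admissible. Thus (c) implies (a) by Theorem \ref{positive}.
\end{proof}

An infinite-dimensional compact convex subset of a Banach space is homeomorphic to $Q$, by Keller's theorem \cite{Kel} and an affine embedding into Hilbert space. This gives the second part of the following corollary.

\begin{cor}
{\rm (a)} The generic variational principle holds for every hierarchy whose action spaces are compact subsets of Euclidean spaces.

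{\rm (b)} If $T$ branches below the root and $X$ is a compact convex subset of a Banach space, then the conditions of Theorem \ref{main} hold if and only if $X$ is finite-dimensional.
\end{cor}

We close with two features of the supinf problems in \cite{GKR} which do not pass to hierarchies.

\begin{rem}\label{notqc}{\rm
The solution mapping need not be quasi-continuous, even for constant constraints in the plane. In the example of Theorem \ref{negative}, let $X$ be a point and let $C$ be the diagonal from $p_-$ to $p_+$. The unperturbed problem has a solution with $y=o$. But every problem within distance $1/4$ has a solution with $y\ne o$. So the zero perturbation is not regular, and (P1) cannot be strengthened to all perturbations.
}\end{rem}

\begin{rem}{\rm
The perturbations in \cite{GKR} may be taken additively separable. With three levels it is not enough to perturb each objective by a function of the agent's own action. Consider the chain with actions $x\in[-1,1]$, $y\in\{-1,0,1\}$, $s\in\{-1,1\}$ and objectives $1-|y|$, $ys$, $xs$. Add functions $g_0(x)$, $g_1(y)$, $g_2(s)$ of norm less than $1/4$. Every $x$ has a response with $y=s$, so the leader's guaranteed value is at most $1/4$. At $x_0:=(g_2(-1)-g_2(1))/2$ the last agent is indifferent whatever $y$ is, and may answer $y=\pm1$ by $s=-y$. Hence both $(x_0,0,1)$ and $(x_0,0,-1)$ are solutions.
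}\end{rem}

\end{document}
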